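# Reichenbach's Axiom, One Sentence at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an exchangeable probability function on a finite unary language satisfies Reichenbach's Axiom for a single quantifier-free property just if the support of its de Finetti prior is closed under Jeffrey conditioning on that property. The same holds within a reference class, for regular functions and data on which the class keeps a positive frequency, with Adams conditioning in place of Jeffrey's. We then determine which such instances of the axiom entail which others, and show that this is decidable. Assuming Regularity, with $q$ predicates the whole axiom follows from $2^{q-1}$ instances and no fewer, whereas $2^q-1$ are needed if all are unconditional.

---

Let $L$ have unary predicates $P_1,\dots,P_q$, constants $a_1,a_2,\dots$ and atoms $\alpha_1,\dots,\alpha_{2^q}$. Throughout, $w$ is a probability function on $L$ satisfying Constant Exchangeability, Ex (see [13] for background). Thus
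$$w\Big(\bigwedge_{i=1}^n\alpha_{h_i}(a_i)\Big)=\int_{\mathbb D}\prod_{i=1}^n x_{h_i}\,d\mu(x),$$
where $\mu$ is the de Finetti prior of $w$ on the simplex $\mathbb D=\mathbb D_{2^q}$. Let $S$ be the set of support points of $\mu$. Regularity, Reg, holds just if $S$ contains an *interior* point, one with no zero coordinate.

We identify a quantifier-free formula $\theta$ in one variable with the set of $j$ such that $\alpha_j\models\theta$. Its indicator vector is $1_\theta$, and $x(\theta)=x\cdot1_\theta$. Products and exponentials of vectors are taken coordinatewise.

Call a sequence of atoms $\alpha_{h_1},\alpha_{h_2},\dots$ *admissible* if all the conjunctions above have positive probability. For such a sequence define $c_n,p_n\in\mathbb D$ by
$$c_n(\theta)=\frac{|\{i\le n\mid h_i\in\theta\}|}{n},\qquad p_n(\theta)=w\Big(\theta(a_{n+1})\,\Big|\,\bigwedge_{i=1}^n\alpha_{h_i}(a_i)\Big).$$
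Reichenbach's Axiom, RA, requires that always $p_n-c_n\to0$. We shall be concerned with its separate instances:

**Reichenbach's Axiom for $\theta$ against $\phi$, RA$(\theta:\phi)$**

*For every admissible sequence of atoms,*
$$\lim_{n\to\infty}\big(c_n(\theta)p_n(\phi)-c_n(\phi)p_n(\theta)\big)=0.\tag{1}$$

In words, the odds which $w$ offers on $\theta$ against $\phi$ should come to agree with the observed odds. We write RA$(\theta)$ for RA$(\theta:\top)$, which says that $p_n(\theta)-c_n(\theta)\to0$, and RA$(\theta\mid\phi)$ for RA$(\theta\wedge\phi:\phi)$. Under Reg the latter turns out to say that $p_n(\theta\mid\phi)-c_n(\theta\mid\phi)\to0$ whenever the reference class $\phi$ has positive lower frequency.

Gaifman [11] stated that under Reg the full axiom is equivalent to $S=\mathbb D$. The note [16] proves this, the necessity in outline, and Diaconis and Freedman [8] give related uniform bounds. The note ends by deducing from RA a version for a single $\theta$, in which the evidence records only whether each $a_i$ satisfies $\theta$. This suggests two questions. When $w$ fails RA, which frequencies does it still respect, given its *total* evidence? And how far does respecting some frequencies commit it to respecting others?

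The total evidence matters. If $w$ treats two predicates $P,Q$ as independent coins with independent, uniformly distributed biases, then RA$(P)$ and RA$(Q)$ hold but RA fails. If the coins share one uniformly distributed bias, then RA$(P)$ fails, since $p_n(P)$ follows the average of the two frequencies. Yet the version in [16] still holds for $P$.

It is known that without full support the posterior concentrates on the best-fitting points of $S$: see Berk [1] and, for bounds uniform over sequences, Fudenberg, Lanzani and Strack [10]. For particular kinds of model it is also known which frequencies the best fit preserves. Exponential families preserve the means of their sufficient statistics, and converses for smooth families go under the name of Gauss's principle [6]. Spiegler [14] shows that Bayesian networks with perfect graphs preserve the marginal of each variable. Here $S$ is an arbitrary closed set, and we know of no earlier answer to either question in that generality.

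For a finite family $\mathcal A$ of formulae let $V_{\mathcal A}$ be the linear span of the $1_A$, $A\in\mathcal A$. Say that $y\in\mathbb D$ is an *$\mathcal A$-shift* of $x\in\mathbb D$ if $y=xe^v$ for some $v\in V_{\mathcal A}$. This is an equivalence relation, whose classes we call *$\mathcal A$-classes*.

The $\{\theta,\top\}$-shifts are the Jeffrey updates [12], which move $x(\theta)$ from one value in $(0,1)$ to another. The $\{\theta\wedge\phi,\phi\}$-shifts are the Adams updates of Bradley [3], which move $x(\theta\mid\phi)$ in the same way while keeping $x(\phi)$ fixed.

**Theorem 1** *Let $w$ satisfy Ex. The following are equivalent:*

*(i) $w$ satisfies* RA$(\theta:\phi)$;

*(ii) (1) holds for every admissible sequence for which $c_n$ converges;*

*(iii) $S$ is closed under $\{\theta,\phi\}$-shifts.*

*When they hold, the convergence in (1) is uniform over admissible sequences.*

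**Proof** For $c,x\in\mathbb D$ put
$$\ell_c(x)=\sum_jc_j\log x_j,\qquad \ell_c^*=\max_{s\in S}\ell_c(s),$$
with $0\log0=0$. The maximum exists by upper semicontinuity. Along an admissible sequence $p_n$ is the mean of the posterior $\mu_n$, whose density with respect to $\mu$ is proportional to $e^{n\ell_{c_n}}$.

We begin with a bound of the kind found in [10]. For each $\epsilon>0$ there is a $K$, independent of $n$ and of the sequence, such that
$$\mu_n\{x\mid\ell_{c_n}(x)\le\ell^*_{c_n}-\epsilon\}\le Ke^{-n\epsilon/2}.\tag{2}$$
To prove it let $\eta=\epsilon/4$ and attach to $s\in S$ the vector with coordinates $\lfloor-\eta^{-1}\log s_j\rfloor\in\mathbb N\cup\{\infty\}$. By Dickson's Lemma [9], any set of such vectors has a finite subset such that every member lies coordinatewise above a member of the subset. So there is a finite $S_0\subseteq S$ such that each $s\in S$ has some $s'\in S_0$ with $s'\ge e^{-\eta}s$.

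The set $\{x\mid x\ge e^{-\eta}s'\}$ is a neighbourhood of $s'$ in $\mathbb D$. These finitely many sets therefore all have measure at least some $\gamma>0$. Taking $s$ to maximize $\ell_{c_n}$ gives
$$\int e^{n\ell_{c_n}}d\mu\ge\gamma e^{n(\ell^*_{c_n}-2\eta)},$$
and (2) follows with $K=1/\gamma$.

Next we describe the shifts by a flow. Set
$$v(x)=x(\phi)1_\theta-x(\theta)1_\phi,\qquad g(c,x)=c\cdot v(x)=c(\theta)x(\phi)-c(\phi)x(\theta).$$
Then $|v_j(x)|\le1$, the form $g$ is bilinear and antisymmetric, and (1) says that $g(c_n,p_n)\to0$. As $x\cdot v(x)=0$, the equations $\dot x_j=x_jv_j(x)$ define a continuous flow $\Phi_t$ on $\mathbb D$, for all real $t$, which preserves the set of non-zero coordinates.

The trajectory of $x$ is exactly its $\{\theta,\phi\}$-class. If $x(\theta)x(\phi)=0$, both are $\{x\}$. Otherwise the pairs $(a,b)$ with $y=xe^{a1_\theta+b1_\phi}\in\mathbb D$ form a smooth connected curve, meeting each line parallel to $(1,1)$ once. On this curve the flow is $(\dot a,\dot b)=(y(\phi),-y(\theta))$. This field is bounded and never zero, so the whole curve is traversed.

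Now assume (iii). Let $x\in S$ with $\ell_c(x)>-\infty$. We have
$$\frac{d}{dt}\ell_c(\Phi_tx)=g(c,\Phi_tx),\qquad\Big|\frac d{dt}g(c,\Phi_tx)\Big|\le2.$$
Taking $t=g(c,x)/2$ gives
$$\ell^*_c\ge\ell_c(\Phi_tx)\ge\ell_c(x)+g(c,x)^2/4.$$
Hence by (2), for each $\epsilon>0$ there is a $K$ with
$$|g(c_n,p_n)|\le\int|g(c_n,x)|\,d\mu_n(x)\le\epsilon+Ke^{-n\epsilon^2/8}.$$
This proves (i), uniformly. Of course (i) implies (ii).

Finally assume (ii). We first show that
$$g(c,s)=0\quad\text{whenever } s\in S\text{ and }\ell_c(s)=\ell^*_c>-\infty.\tag{3}$$
Let $b=(c+s)/2$, which has the same non-zero coordinates as $s$. Since $\ell_s$ has its strict maximum on $\mathbb D$ at $s$, the function $\ell_b=(\ell_c+\ell_s)/2$ has its strict maximum on $S$ at $s$. Choose a sequence with $c_n\to b$ which uses only atoms with $b_j>0$. It is admissible because $s\in S$.

Given an open neighbourhood $N$ of $s$, there is by compactness an $\epsilon>0$ with $\ell_b\le\ell_b(s)-2\epsilon$ on $S\setminus N$. For small $\eta>0$ we eventually have $(1-\eta)b\le c_n\le(1+\eta)b$, and then for $x\in S\setminus N$,
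$$\ell_{c_n}(x)\le(1-\eta)(\ell_b(s)-2\epsilon)\le(1+\eta)\ell_b(s)-\epsilon\le\ell^*_{c_n}-\epsilon.$$
So $p_n\to s$ by (2). Now (ii) gives $0=g(b,s)=g(c,s)/2$, proving (3).

To pass from (3) to (iii) we adapt the invariance argument of Bony [2] (see also Brezis [4]), using relative entropy in place of distance. Fix $x\in S$, let $I=\{j\mid x_j>0\}$ and $c(t)=\Phi_tx$, and put
$$d(t)=\min_{s\in S}\sum_{j\in I}c_j(t)\log\frac{c_j(t)}{s_j}=\ell_{c(t)}(c(t))-\ell^*_{c(t)}.$$
The function $c\mapsto\ell^*_c$ is finite and convex on the open face determined by $I$, so $d$ is continuous. Also $d\ge0$ and $d(0)=0$.

Fix $t$, write $c=c(t)$, and let $s$ attain the minimum. Keeping $s$ fixed as $t$ increases shows that the upper right derivative of $d$ at $t$ is at most
$$\sum_{j\in I}v_j(c)\,c_j\log(c_j/s_j).$$
Now $c\cdot v(c)=0$, and $s\cdot v(c)=-g(c,s)=0$ by (3). So this bound equals
$$\sum_{j}v_j(c)\big(c_j\log(c_j/s_j)-c_j+s_j\big),$$
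where the sum is over all $j$ and the bracket is $s_j$ for $j\notin I$. The brackets are non-negative and add up to $d(t)$, so the bound is at most $d(t)$.

It follows that $e^{-t}d(t)$ is non-increasing. Hence $d(t)=0$, that is $c(t)\in S$, for all $t\ge0$. Interchanging $\theta$ and $\phi$ gives the same for $t\le0$. ∎

We can now justify our reading of RA$(\theta\mid\phi)$ under Reg. The expression in (1) is then
$$c_n(\phi)\,p_n(\phi)\big(c_n(\theta\mid\phi)-p_n(\theta\mid\phi)\big).$$
Let $z\in S$ be interior. By (2), for large $n$ at least half the posterior mass lies where
$$c_n(\phi)\log x(\phi)\ge\ell_{c_n}(x)\ge\log\min_jz_j-1.$$
So $p_n(\phi)$ stays away from zero when $c_n(\phi)$ does, and (1) implies the conditional reading. Conversely that reading implies (ii), since (1) is trivial when $c_n(\phi)\to0$.

Jeffrey updates on single atoms lead from $x$ to every point with the same non-zero coordinates. So Theorem 1 contains Gaifman's theorem. It also covers the case without Reg, for which, according to [16], he stated a generalization.

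**Corollary 2** *A function $w$ satisfying Ex satisfies* RA *just if $S$ is a union of faces of $\mathbb D$. Under Reg this means that $S=\mathbb D$.*

We turn to the second question. Let $\Gamma$ be a finite set of pairs $\{\theta,\phi\}$, regarded as instances of the axiom. Let $H_\Gamma(x)$ be the smallest closed set which contains $x$ and is closed under the shifts of every pair in $\Gamma$. By Theorem 1,
$$w\text{ satisfies all the instances in }\Gamma\iff H_\Gamma(x)\subseteq S\text{ for every }x\in S.\tag{4}$$
Shifts for different pairs need not commute, and $H_\Gamma(x)$ can have dimension greater than $|\Gamma|$. Nevertheless it has an explicit description in terms of a notion of independence.

The *cells* of a family $\mathcal A$ are the classes into which $\bigcup\mathcal A$ is divided by the relation of belonging to the same members of $\mathcal A$. Let $W_{\mathcal A}\supseteq V_{\mathcal A}$ be the space of vectors which are constant on each cell and zero outside $\bigcup\mathcal A$. For any space $W$ of vectors write $W^0(x)=\{f\in W\mid x\cdot f=0\}$. Put
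$$\Sigma_{\mathcal A}(x)=\{v\in V_{\mathcal A}\mid xe^v\in\mathbb D\}=\{v\in V_{\mathcal A}\mid e^v-1\in W^0_{\mathcal A}(x)\}.$$
Say that $\mathcal A_1,\dots,\mathcal A_m$ are *independent at $x$* if
$$x\cdot\prod_{a\in J}f_a=0\quad\text{for all non-empty }J\subseteq\{1,\dots,m\}\text{ and all }f_a\in W^0_{\mathcal A_a}(x).$$
When each family covers all the atoms, this is the usual mutual independence of the partitions into cells.

Let $\Gamma_x$ consist of the pairs in $\Gamma$ with $x(\theta)x(\phi)>0$. A partition $\Pi$ of $\Gamma_x$ into $m$ blocks gives families $\mathcal A_1,\dots,\mathcal A_m$, where $\mathcal A_a$ collects the formulae occurring in the $a$th block. Call $\Pi$ a *decomposition at $x$* if these families are independent at $x$, and in that case put
$$O(\Pi,x)=\{xe^{v_1+\dots+v_m}\mid v_a\in\Sigma_{\mathcal A_a}(x)\text{ for each }a\}.$$
A partition with one block is always a decomposition. If $\Gamma_x$ is empty we take $m=0$ and $O(\Pi,x)=\{x\}$.

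**Theorem 3** *For every finite $\Gamma$ and every $x\in\mathbb D$, the set $H_\Gamma(x)$ is contained in the closure of $O(\Pi,x)$ for each decomposition $\Pi$ at $x$, and equals it for at least one.*

Thus the instances fall into mutually independent clusters, and within a cluster it no longer matters which formula was paired with which.

**Proof** Shifts preserve zero coordinates. We may therefore delete the atoms with $x_j=0$, together with the pairs outside $\Gamma_x$, whose shifts do nothing on that face. From now on all formulae are non-empty sets, and points are interior except when we take closures. The number of atoms plays no role. Write $\langle f,h\rangle_y=y\cdot(fh)$.

For a family $\mathcal A$ let $u=\sum_{A\in\mathcal A}1_A$. Given $y$ and $v\in V_{\mathcal A}$, the quantity $y\cdot e^{v+\tau u}$ has positive derivative in $\tau$ and runs from below $1$ to infinity. So there is exactly one $\tau$ for which
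$$T_{\mathcal A}(y,v):=ye^{v+\tau u}\in\mathbb D,$$
and $T_{\mathcal A}$ is analytic by the implicit function theorem. The $\mathcal A$-class of $y$ is $T_{\mathcal A}(y,V_{\mathcal A})$. It is a connected submanifold, closed in the interior of $\mathbb D$. In the coordinates $\log y_j$, which we use for all tangent vectors, its tangent space at $y$ is $V^0_{\mathcal A}(y)$. This space is spanned by the differences $\nu_A-\nu_{A'}$ for $A,A'\in\mathcal A$, where $\nu_A=1_A/y(A)$.

We need three claims.

*Claim 1. The vectors $e^v-1$ with $v\in\Sigma_{\mathcal A}(y)$ span $W^0_{\mathcal A}(y)$.*

Let $U=\bigcup\mathcal A$. It is enough to show that any $h\in W_{\mathcal A}$ which is $\langle\,,\rangle_y$-orthogonal to all these vectors is a multiple of $1_U$. In variables $\lambda_A$, $A\in\mathcal A$, consider the polynomials
$$F=\sum_jy_j\Big(\prod_{A\ni j}\lambda_A-1\Big),\qquad G=\sum_jy_jh_j\Big(\prod_{A\ni j}\lambda_A-1\Big).$$
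By assumption $G$ vanishes at every positive zero of $F$.

The polynomial $F$ has degree one in each variable and constant term $-y(U)$, and its other coefficients are non-negative. It is irreducible. For a proper factorization would take the form $F=-y(U)(1-F')(1-F'')$, with $F',F''$ non-zero, in disjoint sets of variables and without constant terms. Both would have non-negative coefficients, and then $F'F''$ would contribute a negative non-constant coefficient to $F$.

Single out one variable $\lambda$ and write $F=F_0+\lambda F_1$ and $G=G_0+\lambda G_1$. When the other variables are near $1$, setting $\lambda=-F_0/F_1$ gives a positive zero of $F$. Hence $G_0F_1=G_1F_0$ identically, and so $GF_1=FG_1$. Since $F$ does not divide $F_1$, it divides $G$, and by degrees $G$ is a constant multiple of $F$. Distinct cells give distinct monomials, so $h$ is constant on $U$.

*Claim 2. For two families $\mathcal A,\mathcal B$ there is a matrix $N(y)$, with entries affine in $y$, which has rank $2$ if they are independent at $y$ and greater rank otherwise. Its rank is constant on each $(\mathcal A\cup\mathcal B)$-class.*

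Let $C_1,\dots,C_r$ be the cells of $\mathcal A$ and let $C_0$ be the complement, possibly empty, of their union $U$. Define $C'_0,\dots,C'_s$ and $U'$ likewise for $\mathcal B$. Let $N(y)$ have entries $y(C_i\cap C'_j)$, except that $1$ is subtracted from the $(0,0)$ entry.

Regard $N(y)$ as a bilinear form $\beta$. Identify $W_{\mathcal A}$ and $W_{\mathcal B}$ with the vectors whose $0$th coordinate vanishes, and let $\mathbf 1$ be the all-ones vector on either side. For $f\in W_{\mathcal A}$ and $h\in W_{\mathcal B}$,
$$\beta(\mathbf 1,\mathbf 1)=0,\quad\beta(f,\mathbf 1)=y\cdot f,\quad\beta(\mathbf 1,h)=y\cdot h,\quad\beta(f,h)=\langle f,h\rangle_y.$$
On the left use the basis consisting of $\mathbf 1$, $1_U$ and a basis of $W^0_{\mathcal A}(y)$, and similarly on the right. The matrix becomes
$$\begin{pmatrix}0&y(U')&0\\ y(U)&*&*\\ 0&*&\Lambda\end{pmatrix},$$
where $\Lambda$ represents $\langle\,,\rangle_y$ on $W^0_{\mathcal A}(y)\times W^0_{\mathcal B}(y)$. Its rank is $2+\operatorname{rank}\Lambda$, and independence means that $\Lambda=0$.

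An $(\mathcal A\cup\mathcal B)$-shift multiplies rows $1,\dots,r$ and columns $1,\dots,s$ of $N(y)$ by positive numbers, and so preserves the rank.

*Claim 3. If $\mathcal A,\mathcal B$ are not independent at $y$, then every $(\mathcal A\cup\mathcal B)$-shift of $y$ can be reached from $y$ by finitely many $\mathcal A$-shifts and $\mathcal B$-shifts.*

Let $M$ be the $(\mathcal A\cup\mathcal B)$-class of $y$. It is connected, and it is partitioned into orbits under the two kinds of shift. So it suffices to show that each orbit $\Omega$ is open in $M$. By Claim 2 the two families are independent at no point of $\Omega$.

We first observe that for any space $W$ spanned by indicator vectors,
$$V^0_{\mathcal A}(z)\perp W^0(z)\ \text{ for all }z\in\Omega\quad\Longrightarrow\quad W^0_{\mathcal A}(z)\perp W^0(z)\ \text{ for all }z\in\Omega,\tag{5}$$
where orthogonality refers to $\langle\,,\rangle_z$. Indeed, let $1_C,1_{C'}\in W$ be non-zero. The derivative of $\log(z(C)/z(C'))$ in a direction $f\in V^0_{\mathcal A}(z)$ is $\langle f,\nu_C-\nu_{C'}\rangle_z=0$. So these ratios are constant on the $\mathcal A$-class of $z$. Hence each $h\in W^0(z)$ lies in $W^0(ze^v)$ for all $v\in\Sigma_{\mathcal A}(z)$, that is, $\langle h,e^v-1\rangle_z=0$. Now Claim 1 gives (5). The same holds with $\mathcal B$ in place of $\mathcal A$.

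Suppose that $V^0_{\mathcal A}\perp V^0_{\mathcal B}$ throughout $\Omega$. Apply (5) to $\mathcal A$ with $W=V_{\mathcal B}$, and then to $\mathcal B$ with $W=W_{\mathcal A}$. This gives $W^0_{\mathcal A}\perp W^0_{\mathcal B}$, which is independence, a contradiction. So there are a point $z\in\Omega$ and vector fields
$$X=\nu_A-\nu_{A'},\qquad Y=\nu_B-\nu_{B'}\qquad(A,A'\in\mathcal A,\ B,B'\in\mathcal B)$$
with $\langle X,Y\rangle_z\ne0$.

The derivative of $\nu_B$ along $X$ is $-\langle X,\nu_B\rangle\nu_B$, and similarly for the other terms. The Lie bracket is therefore
$$[X,Y]=\langle X,Y\rangle(\nu_A-\nu_B)+\langle Y,\nu_{A'}\rangle X-\langle X,\nu_{B'}\rangle Y.$$
The tangent space of $M$ is spanned by $V^0_{\mathcal A}$, $V^0_{\mathcal B}$ and $\nu_A-\nu_B$. So near $z$ it is spanned by the difference fields of $\mathcal A$, those of $\mathcal B$, and $[X,Y]$.

Chow's Theorem [7] says that if smooth vector fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of their integral curves. The integral curves of our difference fields stay within $\mathcal A$-classes or $\mathcal B$-classes. Hence $\Omega$ contains a neighbourhood of $z$ in $M$.

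Any other $z'\in\Omega$ is carried to $z$ by a composition of maps $T_{\mathcal A}(\cdot,v)$ and $T_{\mathcal B}(\cdot,v')$. This composition is continuous and keeps each point of $M$ in its own orbit, so $\Omega$ contains a neighbourhood of $z'$ too. This proves Claim 3.

We can now prove the theorem. Abbreviate $\Sigma_{\mathcal A_a}$ and $W_{\mathcal A_a}$ to $\Sigma_a$ and $W_a$. Since $W_a^0(y)$ and $W_a^0(z)$ are both hyperplanes in $W_a$,
$$z\cdot f=0\text{ for all }f\in W_a^0(y)\quad\Longrightarrow\quad\Sigma_a(z)=\Sigma_a(y).\tag{6}$$

Let $\Pi$ be a decomposition at $x$, and let $y=xe^{v_1+\dots+v_m}\in O(\Pi,x)$. Expanding $\prod_a(1+(e^{v_a}-1))$ and using independence shows that $y\in\mathbb D$. Fix $a$ and put $z=ye^{-v_a}$, which also lies in $O(\Pi,x)$. The same expansion gives $z\cdot f=0$ for $f\in W^0_a(x)$, so $\Sigma_a(z)=\Sigma_a(x)$ by (6). Any $\mathcal A_a$-shift of $y$ has the form $ze^{v}$ with $v\in\Sigma_a(z)$, and so lies in $O(\Pi,x)$.

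Thus $O(\Pi,x)$ contains $x$ and is closed under the shifts of each pair in $\Gamma$. So is its closure, because these shifts are given by continuous flows. This proves the inclusion.

For equality, let $H$ be the set of points of $H_\Gamma(x)$ with no zero coordinate. Call a partition of $\Gamma$ *good* if $H$ is closed under $\mathcal A_a$-shifts for each $a$. The partition into singletons is good. Choose a good partition $\Pi$ with as few blocks as possible, and let $\Omega$ be the orbit of $x$ under the shifts of its families. Then $\Omega\subseteq H$. Also $\Omega$ is dense in $H_\Gamma(x)$, since it contains the orbit of $x$ under the pairs in $\Gamma$.

We show that for $a\ne b$ the families $\mathcal A_a,\mathcal A_b$ are independent at every point of $\Omega$. Otherwise, by Claim 2, some $3\times3$ minor of their matrix $N$ is non-zero at some $y\in\Omega$. Any $z\in\Omega$ is carried to $y$ by a composition of maps $T_{\mathcal A_i}(\cdot,v)$. Replacing each $v$ by $tv$ gives an analytic path in $\Omega$ from $z$ at $t=0$ to $y$ at $t=1$. The minor has only isolated zeros along this path. Hence the points of $\Omega$ at which independence fails are dense in $\Omega$, and so in $H$.

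For each $v\in V_{\mathcal A_a\cup\mathcal A_b}$, Claim 3 shows that $T_{\mathcal A_a\cup\mathcal A_b}(\cdot,v)$ maps these points into $\Omega$. By continuity it maps $H$ into $H$. So merging the two blocks gives a good partition, contrary to the choice of $\Pi$.

It remains to pass from pairwise independence on $\Omega$ to mutual independence at $x$. Take $v_a\in\Sigma_a(x)$ for each $a$, and put $z_a=xe^{v_1+\dots+v_a}$, with $z_0=x$. We show by induction that $z_a\in\Omega$ and that $\Sigma_b(z_a)=\Sigma_b(x)$ for all $b>a$. Given this for $a$, we have $v_{a+1}\in\Sigma_{a+1}(z_a)$, so $z_{a+1}\in\Omega$. For $b>a+1$ and $f\in W_b^0(z_a)$, pairwise independence at $z_a$ gives
$$z_{a+1}\cdot f=\langle f,e^{v_{a+1}}-1\rangle_{z_a}=0,$$
and (6) completes the step.

In particular $x\cdot e^{v_1+\dots+v_m}=1$. Since any of the $v_a$ may be replaced by $0$, inclusion and exclusion gives
$$x\cdot\prod_{a\in J}(e^{v_a}-1)=0$$
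for every non-empty $J$. By Claim 1 and multilinearity, the families are independent at $x$. So $\Pi$ is a decomposition with $O(\Pi,x)\subseteq\Omega\subseteq H_\Gamma(x)$, and equality follows. ∎

Together the two theorems settle which instances follow from which.

**Corollary 4** *Assuming Ex, the instances in $\Gamma$ entail* RA$(\theta:\phi)$ *just if $H_\Gamma(x)$ is closed under $\{\theta,\phi\}$-shifts for every $x\in\mathbb D$. Assuming Ex and Reg, they entail it just if $H_\Gamma(x)\cup H_\Gamma(z)$ is so closed for every $x\in\mathbb D$ and every interior $z$. Both entailment relations are decidable, uniformly in $q$.*

**Proof** Every non-empty closed subset of $\mathbb D$ is the support of some prior. By (4), each of the sets listed is therefore the support for a function of the relevant kind satisfying $\Gamma$, and every such support is a union of them. So the criteria follow from Theorem 1.

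By Theorem 3, $y\in H_\Gamma(x)$ just if $y$ lies in the closure of $O(\Pi,x)$ for every decomposition $\Pi$ at $x$. There are only finitely many possibilities for $\Gamma_x$ and $\Pi$. Independence is a first-order condition in the ordered field of reals. So is membership of $O(\Pi,x)$, once the coordinates of $e^{v_a}$ are written as products of positive variables $\lambda_{a,A}$, $A\in\mathcal A_a$. Each criterion can thus be effectively written as a sentence about this field, whose theory is decidable by Tarski [15]. ∎

Unconditional instances turn out to have only their linear consequences. Reference classes do more: on average each instance can secure almost two degrees of freedom.

**Corollary 5** *Assume Ex and Reg.*

*(a)* RA$(\theta_1),\dots,$RA$(\theta_r)$ *entail* RA$(\theta)$ *just if $1_\theta$ is a linear combination of $1_\top,1_{\theta_1},\dots,1_{\theta_r}$. So the least number of unconditional instances entailing* RA *is $2^q-1$.*

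*(b) The least number of instances* RA$(\theta:\phi)$ *entailing* RA *is $2^{q-1}$. It is attained by* RA$(P_1)$ *together with* RA$(P_1\mid\beta)$, *where $\beta$ runs through all but one of the atoms of the language $\{P_2,\dots,P_q\}$.*

**Proof** For any family $\mathcal A$, let $S_{\mathcal A}$ be the closure of the $\mathcal A$-class of some interior point $x$. The points of $S_{\mathcal A}$ with no zero coordinate are just those of that class. By Theorem 1, a function with support $S_{\mathcal A}$ satisfies Reg and every instance formed from members of $\mathcal A$.

(a) Let $\mathcal A=\{\top,\theta_1,\dots,\theta_r\}$. Every $\mathcal A$-shift is a composition of Jeffrey updates on the $\theta_i$, which gives the entailment when $1_\theta\in V_{\mathcal A}$. If $1_\theta\notin V_{\mathcal A}$, then $S_{\mathcal A}$ omits the normalization of $xe^{1_\theta}$ and so provides a counterexample.

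(b) Fewer than $2^{q-1}$ instances mention a family $\mathcal A$ of fewer than $2^q$ formulae. Its classes have dimension less than $2^q-1$. So $S_{\mathcal A}\neq\mathbb D$, and RA fails by Corollary 2.

Now let $\Gamma$ consist of the instances listed, let $w$ satisfy them, and let $x\in S$ be interior. For
$$f=1_{P_1}-x(P_1)1_\top,\qquad h=1_{P_1\wedge\beta}-x(P_1\mid\beta)1_\beta$$
we have $x\cdot f=x\cdot h=0$, but
$$x\cdot(fh)=x(P_1\wedge\beta)\big(1-x(P_1\mid\beta)\big)>0.$$
So in any decomposition at $x$, each pair $\{P_1\wedge\beta,\beta\}$ lies in the same block as $\{P_1,\top\}$, and there is only one block. The indicators of its formulae span all vectors, those for the omitted $\beta$ being obtained by subtraction. By Theorem 3, $H_\Gamma(x)=\mathbb D$. Hence $S=\mathbb D$ by (4), and RA holds. ∎

For example, with two predicates $P,Q$, a regular exchangeable $w$ which learns the frequency of $P$, both overall and among the $Q$s, must learn every frequency.

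For any two instances, such extra commitments can be avoided only by giving prior weight to independence or to the boundary:

**Corollary 6** *Let $w$ satisfy Ex,* RA$(\theta:\phi)$ *and* RA$(\theta':\phi')$, *the four formulae being consistent. Suppose that $\mu$-almost every $x$ is an interior point at which $\{\theta,\phi\}$ and $\{\theta',\phi'\}$ are not independent. Then $w$ satisfies* RA$(\psi:\chi)$ *whenever $1_\psi$ and $1_\chi$ lie in the span of $1_\theta,1_\phi,1_{\theta'},1_{\phi'}$.*

**Proof** The points of $S$ of the kind described are dense in $S$. By Theorem 1 and Claim 3, all their $\{\psi,\chi\}$-shifts lie in $S$. Since these shifts are given by a continuous flow, $S$ is closed under them, and Theorem 1 applies. ∎

To illustrate, take three predicates $P,Q,R$. The pairs $\{P,\top\}$ and $\{Q\wedge R,R\}$ are independent at an interior $x$ just if
$$x(P\wedge Q\wedge R)=x(Q\mid R)\,x(P\wedge R),$$
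that is, just if $R$ screens off $P$ from $Q$ in Reichenbach's own sense [5]. So if the prior gives measure zero to the boundary and to this screening off, then RA$(P)$ and RA$(Q\mid R)$ force RA$(R)$: the function has to learn the size of the reference class as well.

The proviso about screening off cannot be dropped. If $S$ consists of the $x$ with $x(R)=1/2$ which make $P$ independent of the pair $(Q,R)$, then by Theorem 1 both premises hold, while $p_n(R)=1/2$ whatever is observed.

**References**

[1] R.H. Berk, Limiting behavior of posterior distributions when the model is incorrect, *Ann. Math. Statist.* 37 (1966), 51–58.

[2] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, *Ann. Inst. Fourier* 19 (1969), 277–304.

[3] R. Bradley, Radical probabilism and Bayesian conditioning, *Philosophy of Science* 72 (2005), 342–364.

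[4] H. Brezis, On a characterization of flow-invariant sets, *Comm. Pure Appl. Math.* 23 (1970), 261–263.

[5] H. Reichenbach, *The Direction of Time*, University of California Press, 1956.

[6] L.L. Campbell, Equivalence of Gauss's principle and minimum discrimination information estimation of probabilities, *Ann. Math. Statist.* 41 (1970), 1011–1015.

[7] W.-L. Chow, Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung, *Math. Ann.* 117 (1939), 98–105.

[8] P. Diaconis and D. Freedman, On the uniform consistency of Bayes estimates for multinomial probabilities, *Ann. Statist.* 18 (1990), 1317–1327.

[9] L.E. Dickson, Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors, *Amer. J. Math.* 35 (1913), 413–422.

[10] D. Fudenberg, G. Lanzani and P. Strack, Pathwise concentration bounds for Bayesian beliefs, *Theoretical Economics* 18 (2023), 1585–1622.

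[11] H. Gaifman, Applications of de Finetti's theorem to inductive logic, in R. Carnap and R.C. Jeffrey (eds.), *Studies in Inductive Logic and Probability*, Vol. I, University of California Press, 1971, 235–251.

[12] R.C. Jeffrey, *The Logic of Decision*, McGraw-Hill, 1965.

[13] J.B. Paris and A. Vencovská, *Pure Inductive Logic*, Cambridge University Press, 2015.

[14] R. Spiegler, Can agents with causal misperceptions be systematically fooled?, *J. Eur. Econ. Assoc.* 18 (2020), 583–617.

[15] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, 1951.

[16] The note proving Gaifman's theorem on Reichenbach's Axiom from which the present paper starts (its Theorem 1, Corollary 2 and closing remarks).
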